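# Reasoning About Strategies with Borel Goals: On the Boundary of Decidable Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Strategy Logic* (SL) describes multi-agent games by quantifying over strategies. Mogavero, Murano, Perelli, and Vardi proved that its model-checking problem is decidable for LTL goals. For the one-goal fragment SL[1G], they gave a reduction to two-player games that works for arbitrary Borel goals. We determine how far this extends to the Boolean-goal fragment SL[BG], in which equilibria are expressed.

Fix finitely many Borel sets of infinite words, to be used as goals next to LTL, over finite structures with pure perfect-recall strategies. We prove that model checking SL[BG] is decidable if and only if (a) each of these sets is a Boolean combination of $F_\sigma$ sets, and (b) two-player games are decidable for Boolean combinations of these sets with Muller conditions. For prefix-independent sets, the criterion applies to all of SL. It also characterizes the Borel predicates on branches that can be added to Rabin's monadic theory of the infinite tree without losing decidability.

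In particular, for one weight function, SL with the goal "the limit superior of the average weight is nonnegative" is decidable. With the limit inferior instead, SL[BG] is undecidable on a fixed two-agent structure.

## 1. Introduction

Questions about systems with several agents often concern several plays at once. To check that a strategy profile is an equilibrium, for example, one compares its play with those produced by deviations. Logics such as ATL* [AHK02] consider one contest between two coalitions at a time. *Strategy Logic* [CHP10, MMPV14] overcomes this restriction by means of strategy variables, which can be reused in different *goals*.

Mogavero, Murano, Perelli, and Vardi [MMPV14] approach its model-checking problem in two ways. For the full logic they use tree automata, which require regular goals. For SL[1G] they use Borel determinacy to replace a whole quantifier prefix by a two-player game. The second argument only requires the goal to be a Borel set of plays.

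This difference matters, since many standard requirements are Borel but not regular. Long-run averages and bounds on waiting times are examples, and two-player games are known to be solvable for many of them. Is an algorithm for those games enough to reason about Boolean combinations of goals, under arbitrary alternation of strategy quantifiers?

We answer this question for every finite set $\mathcal P$ of Borel objectives. Call an objective *tame* if it is a finite Boolean combination of $F_\sigma$ sets.

- If all members of $\mathcal P$ are tame, model checking SL[BG] over finite structures is Turing equivalent to solving two-player games whose winning conditions combine $\mathcal P$ with Muller conditions.
- If some member is not tame, model checking SL[BG] is undecidable, however easy those games are. The structure used in the proof depends only on the alphabet.

The same criterion governs full SL when the objectives are prefix-independent. It also governs monadic second-order logic (MSO) on the infinite tree with the members of $\mathcal P$ as predicates on branches.

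The boundary separates familiar objectives. A nonnegative limit-superior average weight keeps SL decidable, whereas a nonnegative limit-inferior average does not. For the objective "a counter tends to infinity", SL[1G] is decidable and SL[BG] is not.

Most of the work lies in the undecidability proof. By Wadge's lemma, a Borel set that is not tame contains copies of parity conditions with arbitrarily many priorities. We show that one fixed MSO formula can use such a condition to test labelings against an arbitrary finite list of forbidden words. The formula describes a game in which a prover carries the index of a forbidden word. The index is not written on the branch, so the labeling cannot depend on it, and the priorities keep the prover from changing it at will. This test lets us quantify over inductive invariants of a Turing machine.

*Related works.* Bouyer, Gardy, and Markey [BGM15] proved that SL[BG] with LTL goals is non-elementary and studied it with counter constraints. Our encoding of MSO by strategies is in the spirit of their lower bound. Rabin [Rab69] coded $F_\sigma$ sets of branches by sets of nodes, and our decision procedure is a short application of that idea.

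Manthe [Man24] proved that the monadic theory of the real order with Borel quantifiers is decidable. Automata for the corresponding theory of the tree were developed in [BCMP26], and that theory has recently been shown undecidable [BMT27]. These logics *quantify* over sets of branches. We allow no such quantifier, and prove that *every single* non-tame Borel predicate already gives undecidability.

Bojańczyk, Kelmendi, Stefański, and Zetzsche [BKSZ20] add a language to MSO by applying it to quantified sets of positions. In that setting, every non-regular language with a neutral letter gives undecidability. Here a language applies only to the word spelled by a branch, and many non-regular languages preserve decidability.

*Outline.* Section 2 defines the logic and recalls the one-goal case. Section 3 proves undecidability for non-tame objectives. Section 4 gives the decision procedure, the classification, and its applications. Two auxiliary lemmas for the applications are proved in Appendix A.

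## 2. Strategy Logic with Borel Objectives

We describe objectives and structures in Subsection 2.1, the logic in Subsection 2.2, and the associated two-player games in Subsection 2.3.

### 2.1. Underlying framework

**Definition 2.1 (Objectives).** Let $\Sigma$ be a finite alphabet. An *objective* is a Borel set $P\subseteq\Sigma^\omega$. It is *tame* if it is a finite Boolean combination of $F_\sigma$ sets. It is *prefix-independent* if $w\in P\Leftrightarrow uw\in P$ for all $u\in\Sigma^*$ and $w\in\Sigma^\omega$.

All $\omega$-regular sets are tame. Tame sets are closed under continuous preimages and belong to $\mathbf\Delta^0_3$. The following description is standard.

**Lemma 2.2 (Parity Descriptions).** *An objective $P$ is tame iff there are $k$ and $p:\Sigma^*\to\{1,\dots,k\}$ such that $w\in P$ exactly when the least value that $p$ takes on infinitely many prefixes of $w$ is odd.*

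*Proof.* The $G_\delta$ sets are those of the form "infinitely many prefixes lie in $V$", with $V\subseteq\Sigma^*$. So the tame sets are those given by a Muller condition on a finite coloring of $\Sigma^*$. Latest appearance records turn a Muller condition into a parity condition. ∎

The function $p$ need not be computable. From now on, $\mathcal P$ is a fixed finite set of objectives over $\Sigma$.

**Definition 2.3 (Concurrent Game Structures).** A *concurrent game structure* (CGS) has finite nonempty sets $\mathrm{Ag}$ of agents, $\mathrm{Ac}$ of actions, and $\mathrm{St}$ of states. It also has an initial state, a labeling of states by atomic propositions, a transition function $\tau:\mathrm{St}\times\mathrm{Ac}^{\mathrm{Ag}}\to\mathrm{St}$, and a *letter map* $\ell:\mathrm{St}\to\Sigma$.

A *strategy* maps finite histories of states to actions. A state and one strategy per agent determine a *play* $s_0s_1s_2\cdots$. The *word* of this play is $\ell(s_1)\ell(s_2)\cdots$.

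### 2.2. Syntax and semantics

SL adds to LTL the quantifiers $\langle\!\langle x\rangle\!\rangle$ and $[\![x]\!]$, read "there is a strategy $x$" and "for all strategies $x$". It also adds bindings $(a,x)$, which make agent $a$ follow $x$. Temporal operators are evaluated along the play determined by the current bindings. We use the classic semantics of [MMPV14], in which a quantified strategy may depend on the whole of each strategy quantified before it.

**Definition 2.4 (Logics with Objectives).** The logic $\mathrm{SL}(\mathcal P)$ extends SL with an atom $P$ for each $P\in\mathcal P$. This atom requires all agents to be bound, and holds if the word of the play from the current state lies in $P$.

A *goal* is a formula $\flat\psi$, where $\flat$ binds every agent and $\psi$ is a Boolean combination of atoms from $\mathcal P$ and LTL formulas. Sentences of the fragment under consideration may occur as atomic propositions in these LTL formulas.

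A *principal sentence* of $\mathrm{SL[BG]}(\mathcal P)$ is a quantifier prefix followed by a Boolean combination of goals, with no variable left free. In $\mathrm{SL[1G]}(\mathcal P)$, the prefix is followed by a single goal. The sentences of either fragment are the Boolean combinations of its principal sentences and atomic propositions.

Thus, in the two fragments, an objective is evaluated on the entire play of its goal. In $\mathrm{SL}(\mathcal P)$ it may also be evaluated on suffixes. The *model-checking problem* asks whether a given sentence holds at the initial state of a given CGS.

### 2.3. Two-player games

**Definition 2.5 ($\mathcal P$-Games).** A *$\mathcal P$-game* has a finite set of states, an initial state, a letter map, and, for each state, a nonempty family of nonempty sets of states. In every round, Eve chooses a set from the family of the current state, and Adam chooses the next state from that set. Eve's winning condition is a Boolean combination of Muller conditions on states and conditions "the word of the play lies in $P$", for $P\in\mathcal P$.

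We say that *$\mathcal P$-games are decidable* if one can decide whether Eve wins a given such game. The next result is implicit in [MMPV14].

**Theorem 2.6 (SL[1G] Model Checking).** *Model checking $\mathrm{SL[1G]}(\mathcal P)$ is Turing equivalent to solving $\mathcal P$-games.*

*Proof.* A $\mathcal P$-game is a CGS in which agent $\alpha$ picks a set and agent $\beta$ picks the index of an element. Muller conditions are expressible in LTL. So Eve wins iff a sentence $\langle\!\langle x\rangle\!\rangle[\![y]\!](\alpha,x)(\beta,y)\psi$ holds.

Conversely, consider a prefix $\wp$, a binding $\flat$, and a Borel set $W$ of plays. The Encasement Characterization and Dependence-vs-Valuation Duality lemmas of [MMPV14], combined as in the proof of their elementariness theorem, show that $\wp\flat W$ holds iff the first player wins the dependence-vs-valuation game for $W$. In that game, she picks Skolem functions for $\wp$ over actions, and her opponent picks a successor state consistent with them. Its product with deterministic Muller automata for the LTL formulas is a $\mathcal P$-game. Subsentences are evaluated first, at every state, and replaced by fresh propositions. ∎

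## 3. Model-Checking Hardness

In this section, we prove that every non-tame objective makes SL[BG] undecidable. Subsection 3.1 reduces the task to a question about MSO. Subsections 3.2 and 3.3 build the formula that tests a list of forbidden words. Subsection 3.4 derives undecidability from it.

### 3.1. Monadic logic with branch predicates

The logic $\mathrm{MSO}(\mathcal P)$ over the tree $\Sigma^*$ has variables for nodes, sets of nodes, and branches, that is, elements of $\Sigma^\omega$. Its atoms express membership of a node in a set, the prefix relation, the last letter of a node, and membership of a branch in some $P\in\mathcal P$. There are no variables for sets of branches. Labelings by a finite alphabet are coded by tuples of sets.

**Lemma 3.1 (MSO Reduction).** *There is a two-agent CGS $\mathcal G_\Sigma$, depending only on $\Sigma$, such that the $\mathrm{MSO}(\mathcal P)$ theory of $\Sigma^*$ many-one reduces to model checking $\mathrm{SL[BG]}(\mathcal P)$ on $\mathcal G_\Sigma$.*

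*Proof.* The states are an initial state, the letters of $\Sigma$, and three sinks $\mathit{hit},\mathit{in},\mathit{out}$. Every state has its own atomic proposition. We set $\ell(a)=a$ for $a\in\Sigma$, and choose $\ell$ arbitrarily elsewhere.

Agent $\alpha$ plays a letter or $\mathit{stop}$, and agent $\beta$ plays the name of a sink. Formally, actions are pairs, and one component is used for each agent. From a state that is not a sink:

- if $\beta$ plays $\mathit{hit}$ or $\alpha$ plays $\mathit{stop}$, the play moves to the sink named by $\beta$;
- otherwise, it moves to the letter played by $\alpha$.

Histories without sinks correspond to nodes of $\Sigma^*$. A strategy $x$ of $\alpha$ traces a finite or infinite word $w(x)$, by playing letters until it stops. A strategy $z$ of $\beta$ labels each node with a sink. All words and all such labelings arise in this way.

The play of $x$ and $z$ ends in $\mathit{hit}$ iff $z$ labels some finite prefix of $w(x)$ with $\mathit{hit}$. Otherwise, it ends in the label of $w(x)$ if this word is finite, and it spells $w(x)$ if this word is infinite.

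Write $[x,z]\psi$ for the goal $(\alpha,x)(\beta,z)\psi$. We represent nodes and branches by strategies of $\alpha$. We represent a set by a strategy of $\beta$ that labels its members $\mathit{in}$ and all other nodes $\mathit{out}$. The sorts and atoms are expressed as follows.

| Statement | Formula |
|---|---|
| $x$ is a node (otherwise, a branch) | $\langle\!\langle z\rangle\!\rangle[x,z]\,\mathsf F\,\mathit{in}$ |
| $z$ is a set | $[\![x]\!][x,z]\,\mathsf G\neg\mathit{hit}$ |
| node $x$ belongs to set $z$ | $[x,z]\,\mathsf F\,\mathit{in}$ |
| $x$ is a prefix of $y$ | $[\![z]\!]([x,z]\,\mathsf F\,\mathit{hit}\to[y,z]\,\mathsf F\,\mathit{hit})$ |
| node $x$ ends in $a$ | $\langle\!\langle z\rangle\!\rangle[x,z]\,\mathsf F(a\wedge\mathsf X\,\mathit{in})$ |
| branch $x$ lies in $P$ | $\langle\!\langle z\rangle\!\rangle[x,z]\,(P\wedge\mathsf G\neg\mathit{hit})$ |

Relativize each quantifier to its sort and replace the atoms. No quantifier of the resulting formula lies under a binding or a temporal operator. Its prenex form is therefore a sentence of $\mathrm{SL[BG]}(\mathcal P)$. ∎

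### 3.2. Steerings

We first work on the tree $\mathbb N^*$, with the prefix order, the order among siblings, and one branch predicate $Q$. Fix a finite alphabet $\Lambda$. Given a labeling $X:\mathbb N^*\to\Lambda$, the *row* of a node $v$ is
$$X_v=X(v0)\,X(v1)\,X(v2)\cdots\in\Lambda^\omega .$$

Fix integers $L\ge1$ and $N\ge2$, and put $D=\{1,3,\dots,2N-1\}$. Fix *forbidden words* $b_d\in\Lambda^L$ for $d\in D$, with positions numbered from $0$. Repetitions are permitted.

A *move* is a pair $(l,e)$ with $0\le l<L$ and $1\le e\le 2N-2$. Its *priority* is $e$. Let $R\subseteq\mathbb N^*$ be the set of finite sequences of moves, so that a move descends two levels of the tree. The *dominant priority* of an infinite sequence of moves is the least priority that occurs infinitely often. Let $Q_{L,N}$ be the set of infinite sequences of moves whose dominant priority is odd.

A node $v\in R$ is *good for $X$* if no forbidden word is a prefix of $X_v$. We shall express a relaxed form of "all nodes are good", in which some nodes are exempt provided that the moves prescribed there do not decide the dominant priority.

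**Definition 3.2 (Steerings).** A *steering* is a partial function $S$ from $R$ to moves. A node is *free* if $S$ is undefined on it. At a node $v$, the move $S(v)$, if defined, is *special*, and all other moves are *normal*. The moves *allowed* at $v$ are:

- all moves, if $v$ is free;
- only $S(v)$, if $S(v)$ has even priority;
- the moves $(l,e')$ with $e'\le e$, if $S(v)=(l,e)$ and $e$ is odd.

A node or branch is *allowed* if it consists of allowed moves. The steering $S$ *certifies* $X$ if:

- **(C1)** every allowed free node is good for $X$;
- **(C2)** every allowed branch has infinitely many normal moves of its dominant priority.

A labeling is *certified* if some steering certifies it.

**Lemma 3.3 (Certified Labelings).**

1. *If all nodes of $R$ are good for $X$, then $X$ is certified.*
2. *If $X$ is certified and every node good for $X$ is good for $X'$, then $X'$ is certified.*
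3. *If no node of $R$ is good for $X$, then $X$ is not certified.*

*Proof.* For Item 1, take the empty steering. For Item 2, keep the same steering. For Item 3, (C1) would leave no allowed free node. Following the special moves from the root would then give an allowed branch violating (C2). ∎

### 3.3. The declaration game

Both conditions of Definition 3.2 compare data in different parts of the tree. The following game replaces them by comparisons among siblings and one use of $Q$.

**Definition 3.4 (Declaration Game).** The game $\Gamma(X,S)$ is played by Prover and Spoiler, starting at the root. A round at $v\in R$ has two steps.

1. Prover chooses a *declaration* $\delta:\{0,\dots,L-1\}\to D$. If $v$ is free, she must have $b_{\delta(l)}(l)\ne X(vl)$ for some $l$. Otherwise, every declaration is available.
2. Spoiler chooses an allowed move $(l,e)$ that is not blocked, and decides whether to *load*. The move is *blocked* if it is normal and either $e=\delta(l)$, or $e$ is even and $e<\delta(l)$.

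The round *ticks* if $e\le\delta(l)$. Its *outcome* is the triple formed by the next node $vle$, the tick bit, and the load bit.

A player with no available choice loses. Spoiler wins an infinite play iff one of the following holds:

- **(A)** there are infinitely many ticks and finitely many loads;
- **(B)** the dominant priority is even, and he loads on infinitely many moves of that priority.

Intuitively, Prover is meant to hold an index $d$ and declare the constant function $d$. She can do so at a free node exactly when $b_d$ is not a prefix of its row. Declaring a larger index lets Spoiler work towards (A), and declaring a smaller one lets him work towards (B).

Condition (B) implies the following one, which the logic can state:

- **(B′)** there are infinitely many loads, and the branch is not in $Q_{L,N}$.

**Definition 3.5 (Refutations).** A *refutation* of $(X,S)$ is a set $Y\subseteq R\times\{0,1\}^2$ such that:

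1. $(\varepsilon,0,0)\in Y$;
2. if $v$ occurs in $Y$ and $\delta$ is available at $v$, then Spoiler has a reply to $\delta$ whose outcome lies in $Y$;
3. every infinite sequence of elements of $Y$ whose nodes start at the root and advance by one move at a time satisfies (A) or (B′).

The next two lemmas show that $X$ is certified iff there is an $S$ for which $(X,S)$ has no refutation.

**Lemma 3.6 (Constant Declarations).** *If $S$ certifies $X$, then $(X,S)$ has no refutation.*

*Proof.* Suppose that $Y$ is a refutation. Let Prover hold an index $d\in D$, initially $2N-1$, and always declare the constant function $d$. After a move of priority $e$, she updates $d$ as follows:

- if Spoiler loads, $d$ becomes $2N-1$;
- if he does not load and $e$ is odd with $e\le d$, then $d$ becomes $e$;
- otherwise, $d$ is unchanged.

Let Spoiler always reply within $Y$. All visited nodes are allowed, so Prover's declarations are available by (C1). We obtain an infinite play, which must satisfy (A) or (B′). Let $e^*$ be its dominant priority. By (C2), the play contains infinitely many normal moves of priority $e^*$, none of them blocked.

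Suppose that (A) holds. After the last load, $d$ never increases, so it is eventually constant. Since there are infinitely many ticks, $e^*\le d$. But an unblocked normal move of priority at most $d$ has odd priority strictly below $d$. Such a move decreases $d$, a contradiction.

Suppose that (B′) holds, so that $e^*$ is even. After the last move of priority below $e^*$, some load sets $d$ to $2N-1>e^*$. From then on, $d$ can only change to $2N-1$ or to an odd priority above $e^*$. Hence every later normal move of priority $e^*$ is blocked, again a contradiction. ∎

**Lemma 3.7 (Steering Extraction).** *If $(X,S)$ has no refutation, then some steering $S'$ certifies $X$.*

*Proof.* We obtain a winning strategy for Prover and follow $N$ of its plays along each branch.

*[Prover wins].* View $\Gamma(X,S)$ as a game on a graph. Prover's positions are the outcomes, with $(\varepsilon,0,0)$ initial, and Spoiler's positions are the pairs $(v,\delta)$. Spoiler's objective is a Rabin condition: (A) is one pair, and (B) gives one pair for each even priority. Rabin games on countable graphs are determined, and the Rabin player, if he wins, has a positional winning strategy [Kla94, Zie98].

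Suppose that Spoiler has such a strategy, and let $Y$ be the set of Prover's positions reachable under it. Items 1 and 2 of Definition 3.5 are immediate. Each element of $Y$ at a node $vle$ is his reply to some declaration available at $v$, and this reply does not depend on the past. So every sequence in Item 3 comes from a play of his strategy, and satisfies (A) or (B). Thus $Y$ is a refutation, contrary to the hypothesis.

Hence Prover has a winning strategy $\sigma$.

*[Construction of $S'$].* We proceed by induction on the $S'$-allowed nodes. To each such node $v$, we attach a family $(\gamma_d)_{d\in D}$ of finite plays of $\Gamma(X,S)$ that follow $\sigma$ and end at $v$. At the root, they are all empty. Let $\delta_d$ be the declaration chosen by $\sigma$ after $\gamma_d$.

A *deviation* at $v$ is a pair $(l,d)$ with $\delta_d(l)\ne d$ such that either $v$ is $S$-free, or $S(v)=(l,e_0)$ with $e_0$ odd and $d\le e_0$.

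If there is no deviation, put $S'(v)=S(v)$, possibly undefined. Otherwise, choose a deviation $(l,d)$ with least $d$ and put
$$S'(v)=\begin{cases}(l,d-1)&\text{if }\delta_d(l)<d,\\ (l,d)&\text{if }\delta_d(l)>d.\end{cases}$$
This is a move, since $d\ge3$ in the first case and $d\le 2N-3$ in the second.

Now let $(l,e)$ be an $S'$-allowed move at $v$. Define its *source* $s\in D$ by the following table.

| | $e$ even | $e$ odd |
|---|---|---|
| $S'$-normal | $s=e-1$ | $s=e+2$ |
| $S'$-special | $s=e+1$ | $s=e$ |

The family at $vle$ is defined as follows.

- For $d<e$, extend $\gamma_d$ by the move $(l,e)$, without a load.
- For $d\ge e$, use the extension of $\gamma_s$ by the move $(l,e)$. In this extension, load iff the move is $S'$-special and $e$ is even.

*[The extensions are plays].* We check that $(l,e)$ is $S$-allowed, and that in $\Gamma(X,S)$ it is blocked neither by $\delta_s$ nor by any $\delta_d$ with $d<e$. We also check that the extension of $\gamma_s$ ticks when the move is $S'$-special and $e$ is odd.

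If $S(v)$ has even priority, there is no deviation. The only $S'$-allowed move is then $S(v)$, which is never blocked.

In all other cases, define $m\in D$ as follows. It is the index of the chosen deviation, if there is one. Failing that, it is the priority of $S(v)$, if $S(v)$ is defined, and $2N-1$ otherwise. By construction, $(l,e)$ is $S$-allowed, $e\le m$, and
$$\delta_d(l)=d\qquad\text{for all }d\in D\text{ with }d<m.$$
For $d<e$, we thus have $\delta_d(l)<e$, and $\delta_d$ does not block the move. This also covers the source of an $S'$-normal move of even priority.

If the move is $S'$-special and $e$ is even, the chosen deviation has $\delta_m(l)<m$. Then $e=m-1$, $s=m$, and $\delta_s(l)\le m-2<e$. So the move is not blocked.

If $e$ is odd, the definition of $S'(v)$ gives $\delta_m(l)\ge m$. Two cases remain.

- The move is $S'$-normal. Then $e+2\le m$, so $\delta_s(l)\ge e+2$. As $e$ is odd, the move is not blocked.
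- The move is $S'$-special. Then $s=e=m$. Either $\delta_m(l)>m$, or $\delta_m(l)=m$ and the move is $S$-special. In both cases it is not blocked, and the round ticks.

*[Condition (C1)].* Let $v$ be $S'$-allowed and $S'$-free. Then $v$ is $S$-free and has no deviation, so $\delta_d$ is the constant function $d$ for every $d\in D$. All these declarations are available at $v$. Hence no $b_d$ is a prefix of $X_v$.

*[Condition (C2)].* Suppose that an $S'$-allowed branch, with dominant priority $e^*$, violates (C2). From some point on, each of its moves either has priority above $e^*$ or is $S'$-special of priority $e^*$. The second kind occurs infinitely often. We only consider moves after that point.

If $e^*$ is odd, each move obtains the new $\gamma_{e^*}$ by extending the old $\gamma_{e^*}$ without a load. Every move of priority $e^*$ adds a tick. The limit of these plays follows $\sigma$ and satisfies (A).

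If $e^*$ is even, consider the plays with index above $e^*$. A move of priority $e^*$ replaces all of them by a single extension of $\gamma_{e^*+1}$, with a load. A move of larger priority has its source above $e^*$. After such a move, every play with index above $e^*$ therefore extends an earlier play with index above $e^*$. It follows that the plays created at successive moves of priority $e^*$ extend one another. Their limit follows $\sigma$ and satisfies (B).

Both cases contradict the fact that $\sigma$ is winning. ∎

**Theorem 3.8 (Uniform Definability).** *From $\Lambda$ one can compute an $\mathrm{MSO}(Q)$ formula $\mathrm{Cert}(X,\bar Z)$ with the following property. For all $L$, $N$, and forbidden words $(b_d)_{d\in D}$, there are values of the set parameters $\bar Z$ such that, when $Q=Q_{L,N}$, the formula holds exactly of the certified labelings $X$.*

*Proof.* The parameters are:

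- the set $R$;
- the set of nodes $vl$ with $v\in R$ and $l<L$;
- the set of nodes $vld$ with $v\in R$, $l<L$, and $d\in D$;
- a labeling $B$ with $B(vld)=b_d(l)$ on the latter set.

The formula says that there is a steering $S$ such that $(X,S)$ has no refutation. By Lemmas 3.6 and 3.7, this is the required property. It remains to express it independently of $L$, $N$, and the forbidden words.

A steering is coded by the set of nodes $v\cdot S(v)$, which contains at most one grandchild of each $v\in R$. A declaration at $v$ is coded by the set of nodes $v\,l\,\delta(l)$. Its availability is tested by comparing $B$ at these nodes with $X$ at their parents.

Whether a move is allowed, is blocked, or ticks depends only on these sets, the order among siblings, and the parity of last coordinates. Parity is definable from the sibling order. A refutation is coded by four sets. A sequence as in Item 3 of Definition 3.5 is coded by a branch and two sets for its bits. Finally, (A) is an ordinary monadic property, and (B′) uses $Q$ once. ∎

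### 3.4. Undecidability

We consider deterministic Turing machines on the empty input, which may accept, reject, or run forever. No computable set contains all accepting machines and no rejecting one.

**Theorem 3.9 (Invariant Sentences).** *From a Turing machine $M$, one can compute an $\mathrm{MSO}(Q)$ sentence $\varphi_M$ over the binary tree such that:*

1. *if $M$ accepts, then $\varphi_M$ holds for some $\omega$-regular $Q\subseteq\{0,1\}^\omega$;*
2. *if $M$ rejects, then $\varphi_M$ fails for every $Q\subseteq\{0,1\}^\omega$.*

*Proof.* We first construct the sentence over $\mathbb N^*$. Assume that $M$ has a one-way infinite tape and halts only on its first cell. The usual local encoding gives an alphabet $\Lambda$, an eventually constant initial configuration $c_0\in\Lambda^\omega$, and a step function $F:\Lambda^\omega\to\Lambda^\omega$. The function $F$ updates each cell according to its content and that of its neighbors.

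We use symbols $\mathit{acc}$ and $\mathit{rej}$, which appear in cell $0$ when $M$ accepts or rejects. We define $F$ on all sequences, including ill-formed ones, so that neither symbol is ever overwritten in cell $0$.

Let $\mathrm{Init}(X)$ say that all rows equal $c_0$. Let $\mathrm{Step}(X,X')$ say that $X'_v=F(X_v)$ for every $v$. Let $\mathrm{Rej}(X)$ say that all rows begin with $\mathit{rej}$. These are MSO properties. The sentence says that there are parameters $\bar Z$ such that, for all $X$ and $X'$,
$$\begin{aligned}
\mathrm{Init}(X)&\to\mathrm{Cert}(X,\bar Z),\\
\mathrm{Cert}(X,\bar Z)\wedge\mathrm{Step}(X,X')&\to\mathrm{Cert}(X',\bar Z),\\
\mathrm{Rej}(X)&\to\neg\mathrm{Cert}(X,\bar Z).
\end{aligned}$$

Suppose that $M$ rejects, with $F^t(c_0)(0)=\mathit{rej}$. Whatever $Q$ and $\bar Z$ are, the first two implications force $\mathrm{Cert}$ to hold of a labeling whose rows all equal $F^t(c_0)$. This contradicts the third.

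Suppose that $M$ accepts, with $F^t(c_0)(0)=\mathit{acc}$. Put $L=t+1$. The symbol $F^t(c)(0)$ depends only on the first $L$ cells of $c$. Forbid exactly those words of length $L$ for which it is not $\mathit{acc}$. This list includes every word beginning with $\mathit{rej}$. Repeat a word, if necessary, to have $N\ge2$.

Take $Q=Q_{L,N}$ and the parameters of Theorem 3.8. A node $v\in R$ is good for $X$ iff $F^t(X_v)(0)=\mathit{acc}$. Thus all nodes of $R$ are good when $\mathrm{Init}(X)$ holds, and none is good when $\mathrm{Rej}(X)$ holds. Since $\mathit{acc}$ is never overwritten in cell $0$, a step preserves good nodes. The three implications now follow from Lemma 3.3.

Finally, interpret $\mathbb N^*$ in the binary tree by coding $n_1\cdots n_r$ as $1^{n_1}0\cdots1^{n_r}0$. The prefix and sibling orders are definable. Branches correspond to the binary branches with infinitely many zeros, and the image of $Q_{L,N}$ is $\omega$-regular. Translating the sentence gives $\varphi_M$. ∎

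To pass to an arbitrary non-tame objective, we use *Wadge's lemma* [Kec95, Theorem 21.14]. It states that, for Borel sets $C$ and $P$ of infinite words, either $C$ is a continuous preimage of $P$, or $P$ is a continuous preimage of the complement of $C$.

**Lemma 3.10 (Tree Embedding).** *Let $P\subseteq\Sigma^\omega$ be Borel and not tame, and let $Q\subseteq\{0,1\}^\omega$ be tame. There is a map $h:\{0,1\}^*\to\Sigma^*$ such that:*

1. *$h(v0)$ and $h(v1)$ are incomparable extensions of $h(v)$, for every $v$;*
2. *a branch lies in $Q$ iff the limit of the images of its prefixes lies in $P$.*

*Proof.* Let $p:\{0,1\}^*\to\{1,\dots,k\}$ describe $Q$ as in Lemma 2.2. Let $C\subseteq\{1,\dots,k+2\}^\omega$ be the set of sequences with odd limit inferior. Since $C$ is tame and $P$ is not, Wadge's lemma gives a continuous $f$ with $C=f^{-1}(P)$.

We define words $w_v$ together with $h(v)$, so that $f$ maps every infinite extension of $w_v$ to an extension of $h(v)$. Start with $w_\varepsilon=h(\varepsilon)=\varepsilon$. Given $w_v$, consider
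$$y_i=f\bigl(w_v\cdot p(v)\cdot(k+1+i)^\omega\bigr),\qquad i\in\{0,1\}.$$
Both words extend $h(v)$. Exactly one lies in $P$, so they are different. Choose incomparable prefixes $h(v0)$ of $y_0$ and $h(v1)$ of $y_1$. By continuity, the words $w_{vi}=w_v\cdot p(v)\cdot(k+1+i)^n$ have the required property for large enough $n$.

Along a branch $\pi$, the words $w_v$ converge to a sequence $w$. It consists of the values of $p$ along $\pi$, interleaved with values above $k$. So $w\in C$ iff $\pi\in Q$. Moreover, $f(w)$ is the limit of $h$ along $\pi$. ∎

**Theorem 3.11 (SL[BG] Model-Checking Hardness).** *If some Borel objective $P\in\mathcal P$ is not tame, then the $\mathrm{MSO}(\mathcal P)$ theory of $\Sigma^*$ is undecidable. So is model checking $\mathrm{SL[BG]}(\mathcal P)$ on the fixed structure $\mathcal G_\Sigma$.*

*Proof.* Consider sets $H_0\subseteq H\subseteq\Sigma^*$ with the following properties. Under the prefix order, $H$ has a least element, and every element has exactly two immediate successors in $H$, exactly one of which lies in $H_0$.

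Such a pair defines a copy of the binary tree. Give this copy the predicate consisting of those branches whose limit in $\Sigma^\omega$ lies in $P$. There is an $\mathrm{MSO}(\mathcal P)$ sentence $\Phi_M$, computable from $M$, saying that some such copy satisfies $\varphi_M$.

If $M$ rejects, $\Phi_M$ is false by Item 2 of Theorem 3.9. If $M$ accepts, apply Lemma 3.10 to the set $Q$ given by Item 1. The image of $h$ is a copy that satisfies $\varphi_M$, so $\Phi_M$ is true.

A decision procedure for the theory would therefore separate accepting machines from rejecting ones. The second claim follows from Lemma 3.1. ∎

## 4. Model-Checking Procedures

In Subsection 4.1, we reduce model checking with tame objectives to two-player games. Subsection 4.2 states the resulting classification, and Subsection 4.3 applies it to concrete objectives.

### 4.1. Reduction to two-player games

The procedure does not need to know the parity descriptions of the objectives. Eve can guess them, and the winning condition can check her guess.

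**Theorem 4.1 (Tame Model Checking).** *If all objectives in $\mathcal P$ are tame, model checking $\mathrm{SL[BG]}(\mathcal P)$ Turing reduces to solving $\mathcal P$-games. If they are also prefix-independent, the same holds for $\mathrm{SL}(\mathcal P)$. Apart from the oracle, the reduction needs only a bound $k$ on the number of priorities in their parity descriptions.*

*Proof.* Fix a CGS and a state $s$. In the Boolean-goal case, evaluate subsentences from the inside out, so that it suffices to treat a principal sentence with no quantified subsentences.

We use the standard translation of strategies into labelings of a tree; see, for instance, [LM15]. A node $\rho\in\mathrm{St}^*$ stands for the history $s\rho$. A strategy is a labeling by actions, and strategy quantifiers become quantifiers over labelings. Given the bindings, the play from a node is a definable branch through that node, along which the temporal operators are definable.

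We translate an atom $P$ as "the image under $\ell$ of this whole branch lies in $P$". This is correct at the root. It is correct at every node if $P$ is prefix-independent. In both cases of the statement, we obtain a monadic sentence $\varphi$ over $\mathrm{St}^*$ with branch predicates.

Introduce a labeling $Z_P:\mathrm{St}^*\to\{1,\dots,k\}$ for each $P\in\mathcal P$. Replace each predicate $P$ in $\varphi$ by "the limit inferior of $Z_P$ along the branch is odd". This gives an ordinary MSO formula $\varphi'(\bar Z)$.

Call $\bar Z$ *correct* if these parity conditions agree with the original predicates on every branch. Composing the descriptions of Lemma 2.2 with $\ell$ shows that a correct labeling exists. Hence $\varphi$ holds iff some correct $\bar Z$ satisfies $\varphi'$.

By Rabin's theorem [Rab69, Zie98], we can compute a nondeterministic parity tree automaton for $\varphi'$. We may assume that each of its states has a transition. Consider the game in which, at automaton state $q$, Eve chooses a label $\bar z$ and a transition $(q,\bar z,(q_t)_{t\in\mathrm{St}})$. Adam then chooses a direction $t$. The next game state is $(t,q_t,\bar z)$, with letter $\ell(t)$.

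Eve wins if both of the following hold:

- the automaton states satisfy the acceptance condition;
- for each $P\in\mathcal P$, the word of the play lies in $P$ iff the limit inferior of the chosen labels $z_P$ is odd.

This is a $\mathcal P$-game. A strategy of Eve amounts to a labeling $\bar Z$ together with a run on it. The strategy is winning iff the labeling is correct and the run is accepting. Thus Eve wins iff $\varphi$ holds. ∎

### 4.2. The classification

**Theorem 4.2 (Decidability Boundary).** *Let $\mathcal P$ be a finite set of Borel subsets of $\Sigma^\omega$. The following are equivalent, with model checking taken over finite CGSs.*

1. *Model checking $\mathrm{SL[BG]}(\mathcal P)$ is decidable.*
2. *The $\mathrm{MSO}(\mathcal P)$ theory of the tree $\Sigma^*$ is decidable.*
3. *All members of $\mathcal P$ are tame, and $\mathcal P$-games are decidable.*
4. *All members of $\mathcal P$ are tame, and model checking $\mathrm{SL[1G]}(\mathcal P)$ is decidable.*

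*If all members of $\mathcal P$ are prefix-independent, these conditions are also equivalent to decidability of model checking $\mathrm{SL}(\mathcal P)$.*

*Proof.* Lemma 3.1 shows that Item 1 implies Item 2. Theorem 4.1 shows that Item 3 implies Item 1. Items 3 and 4 are equivalent by Theorem 2.6.

Assume Item 2. By Theorem 3.11, every $P\in\mathcal P$ is tame, and so has a description $p_P$. Given a $\mathcal P$-game, record in each position the word $u\in\Sigma^*$ read so far, and color the position $(u,s)$ by $s$ and the values $p_P(u)$. The winning condition becomes a Muller condition over finitely many colors. In such a game, the winner has a finite-memory winning strategy, with a memory bound computable from the number of colors [GH82, Zie98].

A strategy with that memory is coded by a finite labeling of $\Sigma^*$. The label of $u$ gives, for each state and memory value, Eve's choice and the next memory value for each reply. A play following this strategy is a branch labeled by states and memory values. So "some such labeling codes a winning strategy" is an $\mathrm{MSO}(\mathcal P)$ sentence, computable from the game. This proves Item 3.

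The last claim follows from Theorem 4.1, since $\mathrm{SL}(\mathcal P)$ contains $\mathrm{SL[BG]}(\mathcal P)$. ∎

### 4.3. Applications

For a finite set $\Sigma\subseteq\mathbb Z$ of weights, let
$$\mathrm{MP}^{\sup}=\Bigl\{w:\limsup_n\tfrac1n\sum_{i<n}w_i\ge0\Bigr\},\qquad
\mathrm{MP}^{\inf}=\Bigl\{w:\liminf_n\tfrac1n\sum_{i<n}w_i\ge0\Bigr\}.$$
A word over $\{+,-\}$ drives a counter that starts at zero and ignores decrements at zero. Let $\mathrm{Div}$ be the set of words along which this counter tends to infinity. All three objectives are Borel and prefix-independent. The next two lemmas are proved in Appendix A.

**Lemma 4.3 (Mean-Payoff Games).** *$\{\mathrm{MP}^{\sup}\}$-games are decidable, uniformly in the weights.*

**Lemma 4.4 (Non-Tame Objectives).** *$\mathrm{Div}$ is not tame. If $\{-1,0\}\subseteq\Sigma$, then $\mathrm{MP}^{\inf}$ is not tame.*

**Corollary 4.5 (Mean-Payoff Goals).** *Over finite CGSs with one integer weight function, model checking $\mathrm{SL}(\{\mathrm{MP}^{\sup}\})$ is decidable. Model checking $\mathrm{SL[BG]}(\{\mathrm{MP}^{\inf}\})$ is undecidable on a fixed two-agent CGS with weights $-1$ and $0$.*

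*Proof.* The set $\mathrm{MP}^{\sup}$ is $G_\delta$: it asks that, for every $n\ge1$, some prefix longer than $n$ have average above $-1/n$. So two priorities describe it, whatever the weights are. Apply Theorem 4.1 and Lemma 4.3. The second claim follows from Theorem 3.11 and Lemma 4.4. ∎

The next corollary shows that tameness cannot be dropped from Items 3 and 4 of Theorem 4.2.

**Corollary 4.6 (One Goal vs Boolean Goals).** *Model checking is decidable for $\mathrm{SL[1G]}(\{\mathrm{Div}\})$ and undecidable for $\mathrm{SL[BG]}(\{\mathrm{Div}\})$.*

*Proof.* Read $+$ as a call and $-$ as a return. Then $\mathrm{Div}$ says that infinitely many calls are unmatched, which is a visibly pushdown $\omega$-language. These languages include the $\omega$-regular ones and are effectively closed under Boolean operations [AM04]. Games on finite arenas with such winning conditions are decidable [LMS04]. The first claim now follows from Theorem 2.6. The second follows from Theorem 3.11 and Lemma 4.4. ∎

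**Corollary 4.7 (Boundedness Goals).** *If all objectives in $\mathcal P$ are definable in weak MSO with the unbounding quantifier, then model checking $\mathrm{SL[BG]}(\mathcal P)$ is decidable.*

*Proof.* These languages are Boolean combinations of $F_\sigma$ sets [Boj11]. Games on finite arenas with winning conditions in this logic are decidable [Boj14, Example 2], and they include the $\mathcal P$-games. Apply Theorem 4.2. ∎

## 5. Conclusion

For every finite set of Borel objectives, the one-goal fragment of Strategy Logic is as decidable as the underlying two-player games. We have shown that Boolean combinations of goals need exactly one further condition: each objective must be a Boolean combination of $F_\sigma$ sets. The same criterion holds for full SL with prefix-independent objectives, and for MSO on the tree with branch predicates.

Two questions remain. Our hardness proof uses recursive inseparability, and does not determine the exact degree of undecidability for a given objective. Moreover, the procedure for full SL assumes prefix-independence, and we have not classified the remaining tame objectives when they occur under temporal operators.

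## Appendix A. Proofs of Section 4

**Proof of Lemma 4.3.** Regard the sets chosen by Eve as vertices of Adam with weight $0$. This halves the long-run averages and does not affect $P=\mathrm{MP}^{\sup}$. It therefore suffices to compute winning regions in finite turn-based weighted arenas, for Boolean combinations of $P$ and Muller conditions.

First consider an objective $P\vee W$, with $W$ a Muller condition. Its complement asks for a Muller condition together with a strictly positive limit-inferior average of the negated weights. A product with latest appearance records gives a mean-payoff parity game. In these games, values are computable and the minimizing player has optimal strategies [CHJ05, BMOU11]. So the complement can be enforced exactly where the value is positive, and these games are solvable.

For a general objective, we adapt the attractor recursion for Muller games [Zie98], by induction on the size of the arena $A$. Let player $i$ be the winner of the plays that lie in $P$ and visit every vertex of $A$ infinitely often. Let $W_i$ be his objective. Compute:

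- the opponent's winning region in $A$ against $P\vee W_i$, which is an objective of the form just treated;
- for each vertex $v$, the opponent's winning region against $W_i$ in the smaller arena $A\setminus\mathrm{Attr}_i(v)$.

The opponent wins the original game from each of these regions. For the second kind, this is because player $i$ cannot leave the smaller arena.

If some region is nonempty, remove the opponent's attractor to it and solve the rest recursively. The opponent cannot leave the rest, and player $i$ loses if he leaves it. By prefix-independence, the winning regions found there are valid in $A$.

If all the regions are empty, player $i$ wins all the auxiliary games everywhere, by determinacy. Write $P=\bigcap_n O_n$ with each $O_n$ open. He repeats the following cycle of phases.

- For each vertex $v$, he follows a winning strategy of $A\setminus\mathrm{Attr}_i(v)$ while the play stays there. If the play is in $\mathrm{Attr}_i(v)$, he forces a visit to $v$, which ends the phase.
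- In the $n$-th cycle, he then follows a winning strategy for $P\vee W_i$ for at least one step, until every continuation of the entire history lies in $O_n$.

If a phase of the first kind lasts forever, he wins by prefix-independence. If a phase of the second kind lasts forever, the play is outside $O_n$ and hence outside $P$. It satisfies $P\vee W_i$, so it satisfies $W_i$. If every phase ends, the play lies in $P$ and visits all vertices infinitely often. Thus player $i$ wins everywhere. ∎

**Proof of Lemma 4.4.** These facts are known; for densities, see [KL94]. We include the reductions for completeness. The set of sequences $(n_i)\in\mathbb N^\omega$ tending to infinity is $\mathbf\Pi^0_3$-complete [Kec95, Section 23.A]. It suffices to reduce it continuously to each objective.

For $\mathrm{Div}$, at stage $i$, move the counter directly to $n_i$ and then output $+-$. The counter tends to infinity iff $n_i$ does.

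For $\mathrm{MP}^{\inf}$, at stage $i$, output zeros until the length exceeds $2^i$ and the average exceeds $-2^{-i}$. Then output $-1$ until the average is at most $-1/(n_i+2)$. The average $a_i$ at the end of the stage satisfies
$$-\frac1{n_i+2}-2^{-i}\le a_i\le-\frac1{n_i+2}.$$
Within a stage, the average first rises and then falls. Its limit inferior is therefore $\liminf_i a_i$, which is nonnegative iff $n_i\to\infty$. ∎
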